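# UNDECIDABILITY IN THE BERNOULLI MANY-ARMED BANDIT PROBLEM

Claude

*Autonomous unpublished manuscript*

Consider a Bernoulli bandit in which every arm has success probability $a$ or $1-a$, where $a$ is any prescribed rational number in $(0,\frac12)$. The arms may be dependent under the prior. For a suitable number of arms, depending on $a$, and priors with rational weights on a fixed finite support, no algorithm decides from the prior whether the myopic strategy is optimal for every horizon. When the horizon is infinite, no algorithm finds an optimal first arm. If one further arm with other success probabilities is allowed, there is a single finitely supported rational prior for which no optimal infinite-horizon strategy is computable.

*Key words and phrases.* Bernoulli bandit, counter machine, dependent arms, myopic strategy, optimal strategy, undecidability.

**1. Introduction.** Trials are to be allocated sequentially among $k$ Bernoulli arms whose success probabilities have a joint prior distribution. The myopic strategy gives each trial to an arm with the largest posterior mean. Bradt, Johnson and Karlin [2] showed that it maximizes the expected number of successes when there are two arms with success probabilities $a$ and $1-a$ in unknown order. Feldman [6] removed the restriction that the two probabilities add to one. Kelley [8] found all two-point supports in the unit square on which the myopic strategy is optimal whatever the weights, and showed that horizon three settles the matter. He also showed that for two-point priors the optimal arm is determined by a threshold, which Keener [7] evaluated for an infinite horizon. Further sufficient conditions are due to Rodman [12] and to Banks and Sundaram [1], and Slivkins, Xu and Zuo [14] characterize the finite models in which greedy play has sublinear regret. The general question of when the myopic strategy is optimal is described as open by Chen, Lin and Zhang [5].

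It is shown here that, for many dependent arms and a specified prior, this question has no algorithmic answer. This is so even if every success probability is $a$ or $1-a$, for any given rational $a\in(0,\frac12)$, and the myopic strategy never meets a tie (Theorem 5.1). In the same class of problems an optimal first arm for the infinite horizon cannot be computed from the prior (Theorem 6.1). With one additional arm having other success probabilities, there is a single bandit with no computable optimal infinite-horizon strategy (Theorem 6.2). The number of arms in these results is large and depends on $a$.

The closest earlier results concern richer models. Madani, Hanks and Condon [9] proved undecidability for partially observed Markov decision processes, in which the hidden state moves. When the unknown model is fixed, several problems become decidable [4], although the exact threshold problem for discounted robust Markov decision processes does not [15]. In those models one may design the transitions and the rewards separately. A Bernoulli bandit has no states, its posterior updates commute, and the observation is the reward. Moreover, for $a$ near $\frac12$ a trial reveals very little.

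The construction has two layers. Most of the prior mass is placed on a problem of Rodman's type, which forces every optimal strategy to pass through certain classes of arms in cyclic order. The remaining mass decides among the arms within a class, and its posterior weights serve as the memory of a counter machine. The main work is to show that no strategy gains by departing from the computation. The interchange arguments used for this go back to Feldman [6], and Lemma 3.1 is a case of a theorem of Castañón [3]. Recursively inseparable sets were used to exclude computable best responses in repeated games by Nachbar and Zame [11].

**2. Bernoulli many-armed bandit model.** Let $H$ be a finite set of hypotheses, also called points. Given $h\in H$, all observations are independent and arm $i$ has success probability $p_i(h)$. A strategy assigns an arm to each finite sequence of outcomes. Let $\beta\in(0,1]$ be a discount factor and $N\le\infty$ a horizon. If $I_j$ is the arm used at trial $j+1$, the regret is
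$$E\sum_{0\le j<N}\beta^j\{\max_i p_i(h)-p_{I_j}(h)\},$$
and a strategy is *optimal* if it minimizes the regret. Unless $\beta=1$ and $N=\infty$, this is the same as maximizing the expected discounted number of successes. The criterion of [8] is $\beta=1$, $N<\infty$. For definiteness, the myopic strategy breaks ties in favor of the lowest-numbered arm.

Fix a rational $a\in(0,\frac12)$ and put
$$b=1-a,\qquad q=a/b.$$
Until Theorem 6.2 every success probability is $a$ or $b$. An arm is identified with the set $T\subset H$ on which its success probability is $b$, and every point will belong to some arm. A trial on $T$ is a *hit* if $h\in T$ and a *miss* otherwise.

Let $\ell_n(\sigma,h)$, the *loss*, be the expected discounted number of misses made by the strategy $\sigma$ in $n$ trials. The regret is $b-a$ times the loss. Priors and posteriors are written as unnormalized weights $w$, with $w(A)=\sum_{h\in A}w_h$ and $\ell_n(\sigma,w)=\sum_h w_h\ell_n(\sigma,h)$. Let $w^{T,1}$ and $w^{T,0}$ denote $w$ multiplied by the likelihood of a success and of a failure on $T$. Then $C_n(w)=\inf_\sigma\ell_n(\sigma,w)$ satisfies
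$$C_n(w)=\min_T\big[w(H\setminus T)+\beta\{C_{n-1}(w^{T,1})+C_{n-1}(w^{T,0})\}\big],\tag{2.1}$$
where $C_0=0$ and $\infty-1=\infty$. These quantities are finite by (2.3) below.

An arm attaining the minimum in (2.1) is called *optimal*. For $n=1$ the optimal arms are the myopic ones. A strategy is optimal if and only if it always uses an optimal arm. For $n=\infty$, sufficiency follows by iterating (2.1) and discarding the nonnegative remainder.

A *visit* to $T$ consists of using $T$ until the failures in the visit outnumber its successes by one. The *depth* is the number of successes minus the number of failures so far in the visit. If $h\notin T$, a visit at depth $d$ ends almost surely, after $(d+1)/(b-a)$ further trials on average. Each sequence of outcomes that ends it is $q^{d+1}$ times as likely when $h\in T$ as when $h\notin T$. In particular, apart from a common factor, a completed visit multiplies the weights in $T$ by $q$ and leaves the others unchanged.

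Let $\sigma$ visit $T_1,T_2,\dots$ in turn, and let $\nu_i(h)$ be the number of sets among $T_1,\dots,T_i$ that contain $h$. We call $w_hq^{\nu_i(h)}$ the *weight of $h$ after $i$ visits*. Let $\tau$ be the length of a visit when $h\notin T$, and put
$$\theta=E\beta^\tau\in(0,1],\qquad \mu=E\sum_{0\le j<\tau}\beta^j\le 1/(b-a).$$
The preceding paragraph gives
$$\ell_\infty(\sigma,h)=\mu\sum_{i\ge1}\theta^{i-1}q^{\nu_{i-1}(h)}1\{h\notin T_i\}.\tag{2.2}$$
Suppose that every point lies in at least one of any $R$ consecutive $T_i$. Then
$$\ell_\infty(\sigma,h)\le\Lambda,\qquad\text{where }\ \Lambda=\frac{R}{(b-a)(1-q)}.\tag{2.3}$$
Since $(1-q)q^{\nu_{i-1}}1\{h\notin T_i\}=q^{\nu_i}-q\cdot q^{\nu_{i-1}}$, it also follows that
$$\ell_\infty(\sigma,w)=\frac{\mu}{1-q}\{(1-q\theta)\Phi(\sigma)-q\,w(H)\},\qquad 
\Phi(\sigma)=\sum_{i\ge1}\theta^{i-1}\sum_h w_hq^{\nu_i(h)}.\tag{2.4}$$
Of two such strategies, the one with the smaller $\Phi$ has the smaller loss.

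**3. Characterization of the optimal strategies for clocked bandits.** Let $H$ be the disjoint union of a *clock* $K=\{1,\dots,R\}$, $R\ge2$, and a *memory* $J$. Suppose that each arm contains exactly one point of $K$, called its *class*, and that no class is empty. A class is *full* if it has only one arm and that arm contains $J$. Suppose that some class is full.

Put $\delta=(1-q)/R$, and choose $\varepsilon>0$ so that
$$\varepsilon\Big\{\Lambda+\frac1{(b-a)(1-q^{1/2})}\Big\}<\delta.\tag{3.1}$$
Give $t\in K$ the prior weight $\gamma_t=1-(t-1)\delta$, and give $J$ total prior weight at most $q\varepsilon$. Such a bandit will be called *clocked*.

Play is *regular* if it uses arms of class 1 until failures outnumber successes by one, then does the same with class 2, and so on cyclically. Each of these stretches is a *slot*, and its depth is defined as for a visit. Regular play may change arms within a slot. A *tour* is a regular strategy which visits a fixed sequence of arms, one in each slot. Tours satisfy (2.3) and (2.4).

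Suppose that regular play has completed $c$ cycles and is at depth $d$ in class $t$. The weights on the clock are then proportional to
$$q^{c+1}\gamma_i\quad(i<t),\qquad q^{c-d}\gamma_t,\qquad q^c\gamma_i\quad(i>t).$$
Since $q\gamma_1=\gamma_R-\delta$, every other clock point has at most $1-\delta$ times the weight of $t$. Along a tour, each memory point has by this time belonged to at least $c$ of the arms visited. Hence
$$w(J)\le\varepsilon w_t\quad\text{at the start of each slot of a tour, where $t$ is its class.}\tag{3.2}$$

From a position $w$ reached by regular play, all regular continuations have the same loss on $K$. Call this loss $\Gamma_n(w)$.

LEMMA 3.1. *At such a position, every strategy has loss at least $\Gamma_n(w)$ on $K$. If its first arm is not in the current class $t$, its loss on $K$ is at least $\Gamma_n(w)+\delta w_t$. This remains true if arms containing no clock point are also available.*

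PROOF. Consider arbitrary weights on $K$. An arm containing no clock point may be regarded as belonging to an extra clock point of weight zero. Write $P_if(w)=f(w^{T,1})+f(w^{T,0})$, where $T$ has class $i$. The operators $P_i$ commute and preserve inequalities. The greatest attainable weight of a hit at trial $j+1$ is $G_j(w)$, where
$$G_0(w)=\max_iw_i,\qquad G_j=\max_iP_iG_{j-1}.$$
Call $i$ *leading* if at most one coordinate exceeds $w_i$. We claim that every leading index attains the maximum defining $G_j$, $j\ge1$.

Relabel so that $w_1\ge w_2\ge\cdots$, with the given leading index labeled 1 or 2. For $j=1$ the claim follows from
$$P_1G_0=bw_1+\max(aw_1,bw_2),\qquad P_iG_0=bw_1+\max(aw_1,bw_i)\quad(i\ge2).$$
Let $j\ge2$. After a trial in a class $i\ne1$, the index 1 is still leading. By induction,
$$P_iG_{j-1}(w)=P_iP_1G_{j-2}(w)=P_1P_iG_{j-2}(w)\le P_1G_{j-1}(w).$$
After a trial in class 1 the index 2 is still leading, so in the same way $P_1G_{j-1}(w)\le P_2G_{j-1}(w)$. This proves the claim.

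Regular play always uses the heaviest clock point. It therefore minimizes the weight of a miss on $K$ at every trial simultaneously. Any other first class adds at least $\delta w_t$ at the first trial. □

Next consider a class with just two arms $U$ and $V$, and two points $u\in U\setminus V$ and $v\in V\setminus U$. Let their weights $y=(y_u,y_v)$ be positive, with ratio an integer power of $q$. Suppose that only $U$ and $V$ are used and that play stops when the slot ends.

Starting from depth $d$, let $M_j(y,d)$ be the least attainable weight of the event that trial $j+1$ takes place and is a miss. Thus $M_j(y,-1)=0$, and for $d\ge0$,
$$M_0(y,d)=\min(y_u,y_v),\qquad M_j=\min(P_UM_{j-1},P_VM_{j-1}),$$
where now $P_Tf(y,d)=f(y^{T,1},d+1)+f(y^{T,0},d-1)$. It is conceivable that a deliberate miss would pay, because it tends to end the slot. The next lemma excludes this.

LEMMA 3.2. *If $j\ge1$, $d\ge0$ and $y_u\ge y_v$, then $M_j(y,d)=P_UM_{j-1}(y,d)$.*

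PROOF. Use induction on $j$, together with the statement obtained by interchanging $u,U$ with $v,V$. If $y_u=y_v$, the result follows by symmetry. So let $y_v=q^iy_u$ with $i\ge1$.

Suppose first that $d\ge1$. For $j=1$, both arms give $\min(by_u,ay_v)+\min(ay_u,by_v)$. Let $j\ge2$. After one trial the slot has not ended and $u$ is still at least as heavy as $v$. Hence, at $(y,d)$,
$$P_VM_{j-1}=P_VP_UM_{j-2}=P_UP_VM_{j-2}\ge P_UM_{j-1}.$$

If $d=0$, it must be shown that
$$M_{j-1}((by_u,ay_v),1)\le M_{j-1}((ay_u,by_v),1).\tag{3.3}$$
By induction, each side is attained by always using the arm of a heavier point. Feed the same sequence of outcomes to this rule in the two problems. The depths agree. So do the products of the two weights, since each trial multiplies the product by $ab$.

Write the ratio of the smaller weight to the larger as $q^\kappa$. The two values of $\kappa$ start at $i+1$ and $i-1$. Each rises by one after a success and falls by one after a failure, except that 0 always moves to 1. They have the same parity, so the first is never less than the second. The smaller weight is $q^{\kappa/2}$ times the square root of the product, so it is never greater in the first problem than in the second. Summing over the outcome sequences of length $j-1$ that do not end the slot gives (3.3). □

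Put $F_n=\sum_{0\le j<n}\beta^jM_j$. By Lemma 3.2, this is the loss within the slot from always using the arm of a heavier point. For $d\ge0$ and $T\in\{U,V\}$,
$$F_n\le M_0+\beta P_TF_{n-1},\qquad F_n(y,d)\le\min(y_u,y_v)\frac{d+1}{b-a}.\tag{3.4}$$
The second inequality is obtained by comparison with keeping one arm throughout the slot.

THEOREM 3.3. *Suppose that a tour in a clocked bandit is at depth $d\ge0$ in a visit to the arm $U$ of class $t$. Let $w$ denote the weights at the start of this slot. The following hold for every $\beta\in(0,1]$ and every number $1\le n\le\infty$ of remaining trials.*

(i) *Every optimal arm is in class $t$.*

(ii) *Suppose that class $t$ consists of two arms $U,V$ and that the next $L$ classes are full. Suppose that the restriction of $w$ to $J$ is a sum $w'+w''$ of nonnegative weights, where $w'$ is carried by points $u\in U\setminus V$ and $v\in V\setminus U$, $w'_v=q^iw'_u$ for an integer $i\ge0$, and*
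$$\frac{w''(J)}{(b-a)(1-q)}+q^L\Lambda\,w(J)<(1-q)w'_u.\tag{3.5}$$
*If $i+d\ge1$, then $U$ is the only optimal arm.*

PROOF. Let a tilde denote multiplication by $q^{-d}$ on $U$. The current posterior is then represented by $\tilde w$. Let $\sigma$ finish the visit and continue the tour. Its loss on $K$ is $\Gamma_n(\tilde w)$.

During the present visit only points outside $U$ suffer misses, and each suffers $(d+1)/(b-a)$ on average. Each $h\in J$ contributes weight at most $w_h$ to the event that the visit ends. Since $(d+1)q^d\le1/(1-q)$, it follows from (2.3), (3.1) and (3.2) that the loss of $\sigma$ on $J$ is at most
$$w(J)\Big\{\frac{d+1}{b-a}+\Lambda\Big\}<\delta q^{-d}w_t=\delta\tilde w_t.$$
Lemma 3.1 now gives (i).

For (ii), note that under $w'$ the point $u$ remains at least as heavy as $v$ until the visit ends. So $\tilde w'$ contributes exactly $F_n(\tilde w',d)$ to the loss of $\sigma$ within the slot. Under any $h\in J$, the next $L$ visits produce no misses and are all completed with probability $q^L$. Therefore, by (3.5),
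$$\begin{aligned}\ell_n(\sigma,\tilde w)&\le\Gamma_n(\tilde w)+F_n(\tilde w',d)+w''(J)\frac{d+1}{b-a}+q^L\Lambda\,w(J)\\
&<\Gamma_n(\tilde w)+F_n(\tilde w',d)+(1-q)\tilde w'_u.\end{aligned}\tag{3.6}$$

A lower bound is needed for all strategies, regular or not. Start at depth zero with the weights equal to $w$ on $K$ and to $w'$ on $J$. Consider all weights $y$, with their depths $e$, that can be obtained by trials on $U$ and $V$ within the slot. The ratio $(y_uy_v)^{1/2}/y_t$ is initially at most $\varepsilon$. It is multiplied by $q^{1/2}$ after a success on either arm, and by $q^{-1/2}$ after a failure. For $e\ge0$, (3.1) and (3.4) therefore give
$$F_n(y,e)\le\varepsilon y_t\frac{(e+1)q^{e/2}}{b-a}\le\delta y_t.\tag{3.7}$$

We claim that for all these $(y,e)$ and every strategy $\pi$,
$$\ell_n(\pi,y)\ge\Gamma_n(y)+F_n(y,e).\tag{3.8}$$
If $e=-1$, this is Lemma 3.1. If $e\ge0$ and $\pi$ starts outside class $t$, it follows from Lemma 3.1 and (3.7). Otherwise $\pi$ starts with some $T\in\{U,V\}$. Induction on $n$ and (3.4) then give
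$$\begin{aligned}\ell_n(\pi,y)&\ge\Gamma_n(y)+y(\{u,v\}\setminus T)+\beta P_TF_{n-1}(y,e)\\
&\ge\Gamma_n(y)+F_n(y,e)+y(\{u,v\}\setminus T)-\min(y_u,y_v).\end{aligned}\tag{3.9}$$
This proves (3.8) and (3.9) for finite $n$, and monotone convergence extends them to $n=\infty$.

Apply (3.9) at the current position with $T=V$, using homogeneity and discarding the nonnegative loss due to $w''$. Every strategy that starts with $V$ has loss at least
$$\Gamma_n(\tilde w)+F_n(\tilde w',d)+(1-q^{i+d})\tilde w'_u.$$
If $i+d\ge1$, this exceeds the loss of $\sigma$ by (3.6). □

**4. Bandits which execute programs.** A *program* on a finite set $J$ is a finite list of steps, executed cyclically on a vector $x\in\mathbb Z^J$ of *levels*. There are two kinds of step.

- An unconditional step $(S)$, where $S\subset J$, adds $1_S$ to $x$.
- A comparison $(u,v;U,V)$, where $U,V\subset J$, $u\in U\setminus V$ and $v\in V\setminus U$, adds $1_U$ if $x_u<x_v$ and $1_V$ if $x_u>x_v$. If $x_u=x_v$ there is a *tie*, and either may be added.

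Every program is assumed to contain a comparison. An infinite execution is a *run*. A run is *$B$-bounded* if $\min(x_u,x_v)\le B+\min_hx_h$ at each of its comparisons. Only differences of levels matter.

Given a program and an integer $L\ge1$, form a clocked bandit with memory $J$ by replacing each step with consecutive classes. An arm is specified by its class and its part in $J$. The step $(S)$ becomes one class with the single arm $S$. The comparison $(u,v;U,V)$ becomes $3L+1$ classes, in this order:

1. $L$ classes, each with the single arm $J\setminus\{u,v\}$;
2. one class with the two arms $U$ and $V$;
3. $L$ classes, each with the single arm $J$;
4. $L$ classes, each with the single arm $\{u,v\}$.

The first group makes the two points being compared dominate the memory. The third makes later losses on the memory small. The last undoes the first.

Each run determines a tour. A prior satisfying the requirements of Section 3 *represents* $x$ if its weights on $J$ are $\lambda_hq^{x_h}$, where $\lambda\le\lambda_h\le(1+q^L)\lambda$ for some $\lambda>0$.

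THEOREM 4.1. *Given $a$, a program and $B\ge0$, the following is true for all sufficiently large $L$, for every $\beta\in(0,1]$ and every horizon. Let the prior represent $x$, and follow the tour of a $B$-bounded run from $x$. At each position the arm used by the tour is the only optimal arm, except at depth zero in the two-armed slot of a tie. There the optimal arms are among the two arms of the class.*

PROOF. Groups 1, 3 and 4 together multiply every memory weight by $q^{2L}$. So, after the classes belonging to any step, the memory weights are proportional to $\lambda_hq^{x_h}$, where $x$ is now the current vector of the run.

Classes with one arm are covered by Theorem 3.3(i). Consider a comparison at which the run adds $1_U$, say, so that $x_u\le x_v$. At the start of its two-armed slot, omitting the common factor, put $w'_u=\lambda q^{x_u}$ and $w'_v=\lambda q^{x_v}$. Let $w''$ be the rest of the memory weight.

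Each of $u,v$ contributes at most $q^Lw'_u$ to $w''$. Any other point $h$ contributes at most $2\lambda q^{x_h+L}\le2q^{L-B}w'_u$. Thus
$$w''(J)\le2|J|q^{L-B}w'_u,\qquad w(J)\le2w'_u+w''(J).$$
Since $R$, and hence $\Lambda$, is $O(L)$, condition (3.5) holds once $L$ is large enough in terms of $a$, the program and $B$. Theorem 3.3 completes the proof. □

A comparison disturbs the levels that it reads, but this can be repaired. Let $J=J_0\cup Z$, where $Z$ consists of ten scratch points $z_1,\dots,z_5,z'_1,\dots,z'_5$. For distinct $u,v\in J_0$ and $p,p'\in\{-2,\dots,2\}^{J_0}$, the *command* $[u,v;p,p']$ consists of the following eight steps:
$$\begin{gathered}(u,v;\{u,z_1,\dots,z_5\},\{v,z'_1,\dots,z'_5\}),\\
(z'_i,z_i;\{z'_i\}\cup S_i,\{z_i\}\cup S'_i)\quad\text{for }i=1,\dots,5,\\
(Z),\quad(Z).\end{gathered}\tag{4.1}$$
Here
$$S_i=\{h\in J_0:p_h+3-1\{h=u\}\ge i\},\qquad S'_i=\{h\in J_0:p'_h+3-1\{h=v\}\ge i\}.$$

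Suppose that the scratch levels are initially equal. If the first comparison takes its first branch, then $x_{z'_i}<x_{z_i}$ for each $i$, so the next five also take their first branches. The total added is $p+3$ on $J_0$ and $3$ on $Z$. The other branch is similar. After the common increment is subtracted, *the command adds $p$ if $x_u<x_v$ and $p'$ if $x_u>x_v$, and restores the scratch levels*. Only its first step can be a tie.

A counter machine has finitely many states and finitely many counters holding nonnegative integers. Each nonhalting state $s$ carries one of two instructions:

- add one to a counter $c$ and go to $s'$;
- if $c$ is positive, subtract one and go to $s'$, and otherwise go to $s''$.

It may be assumed that $s',s''\ne s$, by inserting increments of an unused counter. Such machines compute all partial recursive functions [10].

Let $\varphi_m$ be a standard enumeration of the partial recursive functions, and let $A_i=\{m:\varphi_m(m)=i\}$ for $i=0,1$. The set $A_1$ is many-one complete among recursively enumerable sets, and no recursive set contains $A_0$ and is disjoint from $A_1$ [13]. Fix a machine with halting states $s_0,s_1$ which behaves as follows. Started with $m$ in its first counter and zero in the others, it halts in $s_i$ if $m\in A_i$, and runs forever if $m\notin A_0\cup A_1$.

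Let $J_0$ contain a reference point $o$, the states and the counters. Levels are measured from $x_o=0$, and the scratch points start at level 0. The current state has level $-1$ and every other state has level $1$. A counter holding $j$ has level $2j-1$.

Write $\mathbf e_h$ for a unit vector and put $\langle s,s'\rangle=2\mathbf e_s-2\mathbf e_{s'}$. An instruction of the first kind is translated into
$$[s,o;\ 2\mathbf e_c+\langle s,s'\rangle,\ 0],\tag{4.2}$$
and one of the second kind into
$$[s,o;\ 0,\ 2\mathbf e_c],\qquad[c,o;\ 2\mathbf e_c+\langle s,s''\rangle,\ 0],\qquad[s,o;\ -2\mathbf e_c+\langle s,s'\rangle,\ -2\mathbf e_c].\tag{4.3}$$
There are three cases to check in (4.3).

- If $s$ is not current, the first command raises $c$, the second does nothing, and the third restores $c$.
- If $s$ is current and $c$ holds zero, the second command raises $c$ and moves to $s''$, and the third restores $c$.
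- If $s$ is current and $c$ is positive, only the third command acts. It lowers $c$ and moves to $s'$.

List these translations for all nonhalting states, and call the result the *machine commands*. Each pass through them carries out at least one instruction, unless the machine has halted. They meet no ties, since the levels compared with $x_o$ are odd.

In the programs below, all levels between commands are at least $-1$, and whenever two points of $J_0$ are compared, one of them has level at most 1. A command has eight steps, each of which raises a level by zero or one. All runs used below are therefore 10-bounded, and $L$ is chosen by Theorem 4.1 with $B=10$. Also $\sum_hq^{x_h}\le|J|/q$ initially, so one sufficiently small rational $\lambda$ serves for all inputs $m$.

**5. Undecidability of the optimality of the myopic strategy.** It remains to arrange that halting leads the myopic strategy into a mistake. Adjoin to $J_0$ three points $u,v,r$, with initial levels $0,2,0$. Take the program consisting of the machine commands, then
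$$[s_1,o;\ 2\mathbf e_{s_1}-2\mathbf e_v,\ 0],\tag{5.1}$$
and then the four steps
$$(u,v;\{u\},\{v\}),\qquad(u,v;\{u,r\},\{v\}),\qquad(J\setminus\{u\}),\qquad(J\setminus\{u,r\}).\tag{5.2}$$
If $x_v-x_u=2$ on entering (5.2), both comparisons take their first branches and every level rises by 2. Thus the run has no tie when $m\notin A_1$.

When $m\in A_1$, the command (5.1) acts exactly once. It leaves no state current and makes $x_u=x_v=x_r=0$, so the next comparison is a tie. If the first branch is taken there, the following comparison takes its second branch. On leaving (5.2), the levels of $u,v,r$, measured from $o$, are $-1,1,-1$. No further tie occurs.

Let $\xi_m$ be the prior representing the initial vector for input $m$, with $\lambda_u=(1+\eta)\lambda$ and $\lambda_h=\lambda$ for $h\ne u$. Here $\eta$ is rational and
$$0<\eta<\frac{(1-q)\,q^{3L}\,\theta^{3L+1}}{3L+1}.\tag{5.3}$$
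This is the only part of the construction that depends on $\beta$.

THEOREM 5.1. *For every rational $a\in(0,\frac12)$ there are an integer $k$ and a set $\mathscr S\subset\{a,1-a\}^k$ with the following property. For each $\beta\in(0,1]$ there is a computable sequence of priors $\xi_m$ on $\mathscr S$, with rational weights, under which the myopic strategy never meets a tie, and such that:*

(i) *if $m\notin A_1$, the myopic strategy is the unique optimal strategy for every horizon $N\le\infty$;*

(ii) *if $m\in A_1$, it is not optimal for $N=\infty$, nor for any sufficiently large finite $N$.*

PROOF. Use the bandit just described, and let $\mathscr S$ be the set of vectors of success probabilities of its hypotheses. Part (i) is Theorem 4.1. Its case of one remaining trial identifies the tour with the myopic strategy and shows that the myopic arm is always unique.

Let $m\in A_1$. At the tie in the run, $u$ has $1+\eta$ times the weight of $v$, so $\{u\}$ is the only myopic arm. Together with Theorem 4.1, this shows that the myopic strategy is the tour $\sigma$ of the run that takes the first branch, and that the myopic arm is again always unique.

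Let the tie occur at visit $i$. Then $\sigma$ uses $\{u\}$ at visit $i$ and $\{v\}$ at visit $i'=i+3L+1$. Let $\sigma'$ use $\{v\}$ at visit $i$ and $\{u,r\}$ at visit $i'$, and agree with $\sigma$ elsewhere. Let $\omega$ be the weight of $v$ after $i-1$ visits. We compare $\Phi(\sigma)$ and $\Phi(\sigma')$, in which only the terms for $u,v,r$ can differ.

Every arm visited strictly between $i$ and $i'$ contains both of $u,v$ or neither. So after each of the visits $i,\dots,i'-1$, the weights of $u$ and $v$ in the two tours are interchanged, apart from the factor $1+\eta$. From visit $i'$ on they agree. The contribution of $u$ and $v$ to $\Phi(\sigma')-\Phi(\sigma)$ is therefore at most
$$\theta^{i-1}(3L+1)\eta\,\omega.$$

The point $r$ has weight $q^L\omega$ before visit $i$ and weight $q^{3L}\omega$ before visit $i'$. From visit $i'$ on, its weight under $\sigma'$ is $q$ times its weight under $\sigma$. Its contribution is therefore at most
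$$-\theta^{i'-1}(1-q)q^{3L}\omega.$$

By (5.3), $\Phi(\sigma')<\Phi(\sigma)$, and (2.4) gives $\ell_\infty(\sigma',\xi_m)<\ell_\infty(\sigma,\xi_m)$. Since $\ell_N\to\ell_\infty$ for each fixed strategy, the same inequality holds for all large $N$. □

For the undiscounted finite-horizon criterion of [8], the result may be put as follows.

COROLLARY 5.2. *Let $\beta=1$ and let $\mathscr S$ be as in Theorem 5.1. The set of rational priors on $\mathscr S$ for which the myopic strategy maximizes the expected number of successes for every finite $N$ is $\Pi^0_1$-complete, and in particular undecidable. Among the other rational priors on $\mathscr S$, the first horizon at which it fails is not bounded by any computable function of the prior.*

PROOF. Optimality at a given finite horizon is decided by (2.1), so the set is $\Pi^0_1$. Theorem 5.1 reduces the complement of $A_1$ to it. A computable bound on the first failing horizon would make the set decidable. □

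**6. Noncomputability of the optimal strategies.** In this section $N=\infty$. The tie is now placed at the beginning of the run, and the outcome of the computation determines which branch was better.

THEOREM 6.1. *For every rational $a\in(0,\frac12)$ there are an integer $k$, a set $\mathscr S\subset\{a,1-a\}^k$, two arms $U,V$, and a computable sequence of rational priors $\zeta_m$ on $\mathscr S$ with the following property. For $N=\infty$ and every $\beta\in(0,1]$, the set of optimal arms at $\zeta_m$ is*
$$\{U\}\ \text{ if }m\in A_0,\qquad\{V\}\ \text{ if }m\in A_1,\qquad\{U,V\}\ \text{ otherwise}.$$
*Consequently no algorithm, given a rational prior on $\mathscr S$, always returns an optimal first arm.*

PROOF. Start again from Section 4, and adjoin to $J_0$ two points $u,v$ at level 0. Take the program consisting of
$$[u,v;\ 2\mathbf e_v,\ 2\mathbf e_u],\tag{6.1}$$
then the machine commands, and then
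$$[s_0,o;\mathbf e_u,0],\quad[s_0,o;-\mathbf e_u,0],\quad[s_1,o;\mathbf e_v,0],\quad[s_1,o;-\mathbf e_v,0].\tag{6.2}$$
The commands (6.2) have no net effect. The first step of the program is a tie, and the branch taken there is forced in every later execution of (6.1). There are thus exactly two runs, each with only this one tie.

Represent the initial vector for input $m$ with all $\lambda_h=\lambda$. Let $\zeta_m$ be the posterior after the first $L$ visits, and let $U$ and $V$ be the two arms of class $L+1$, with $u\in U$. Let $\sigma_U$ and $\sigma_V$ be the continuations of the two tours from this position.

By Theorem 4.1, the optimal arms at $\zeta_m$ are among $U,V$, and both tours use optimal arms at all their other positions. So $U$ is optimal if and only if $\sigma_U$ is, and likewise for $V$. By (2.4), it is enough to compare the total weights in the two tours after each visit.

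During each execution of (6.1), the tours are images of one another under the interchanges $u\leftrightarrow v$ and $z_i\leftrightarrow z'_i$. Their total weights are then equal. At the end of this command the weights of $(u,v)$ are $(f,g)$ in $\sigma_U$ and $(g,f)$ in $\sigma_V$, where $f>g$, and all other weights agree.

For the rest of the cycle the tours use the same arms. Suppose that $u$ has belonged to $\alpha$ of these arms so far, and $v$ to $\alpha'$. The total weight in $\sigma_U$ minus that in $\sigma_V$ is
$$(f-g)(q^\alpha-q^{\alpha'}).\tag{6.3}$$
By (4.1), $\alpha=\alpha'$ throughout unless the machine has halted.

If it has halted in $s_0$, then in the first command of (6.2) the point $u$ lies in $S_1,\dots,S_4$ and $v$ in $S_1,S_2,S_3$. In the second command $u$ lies in $S_1,S_2$ and $v$ in $S_1,S_2,S_3$. Thus $\alpha-\alpha'$ goes from 0 to 1 and back to 0. Hence (6.3) is never positive and is sometimes negative. If the machine has halted in $s_1$, the signs are reversed. In every case $\alpha=\alpha'$ at the end of the cycle, so the next cycle again begins symmetrically.

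It follows that $\Phi(\sigma_U)-\Phi(\sigma_V)$ is negative for $m\in A_0$, positive for $m\in A_1$, and zero otherwise. This proves the first assertion. If an algorithm always returned an optimal arm, the set of $m$ for which it returns $U$ at $\zeta_m$ would be a recursive set containing $A_0$ and disjoint from $A_1$. □

Finally, the input $m$ can be generated by the observations themselves.

THEOREM 6.2. *There is a Bernoulli bandit with finitely many arms, and a prior giving rational weights to finitely many rational points of the closed unit cube, with the following property. For $N=\infty$ and every $\beta\in(0,1]$, optimal strategies exist and have finite regret, but none is computable.*

PROOF. Add one arm $W$ and one hypothesis $h^*$ to the bandit of Theorem 6.1. Under $h^*$, the arm $W$ has success probability 1 and every other arm has success probability $a$. Under an old hypothesis $W$ has success probability $a$, except at the point $c_1$ of the first counter, where it has success probability $aq^2$.

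Let $w^{(m)}$ be the weights representing the initial vector for input $m$. On the old set $H$ take the prior $w^{(0)}$, with the weight of $c_1$ multiplied by $b/(1-aq^2)$. Give $h^*$ a rational weight greater than $(1+\Lambda)/b$ times the weight of $H$.

Consider using $W$ until it fails and then following a tour. The regret is zero under $h^*$ and at most $1+\Lambda$ under any other hypothesis. The minimal regret is therefore finite. As in Section 2, the optimal strategies are those which use an optimal arm after every history of positive probability.

Any first arm other than $W$ has immediate regret $b$ under $h^*$, so $W$ is the only optimal first arm. Successes on $W$ increase the relative weight of $h^*$. Hence every optimal strategy uses $W$ until its first failure.

After $m$ successes and one failure, $h^*$ is eliminated and the posterior is proportional to $w^{(m)}$. Theorem 3.3 remains valid from here on. Its upper bounds do not use $W$. Its lower bounds treat every arm outside the current class by Lemma 3.1 and the nonnegativity of regret, and on the clock $W$ acts as an arm containing no clock point. The proofs of Theorems 4.1 and 6.1 therefore apply unchanged.

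Now consider the history consisting of $m$ successes followed by $L+1$ failures. It has positive probability and leads every optimal strategy to the posterior $\zeta_m$. The next arm must be $U$ if $m\in A_0$ and $V$ if $m\in A_1$. A computable optimal strategy would thus separate $A_0$ from $A_1$ by a recursive set. □

These results concern exact optimality. Any one finite horizon can be solved by backward induction when $\beta$ is rational, and for rational $\beta<1$ truncation gives strategies as close to optimal as desired. The construction also needs many arms and a specified prior. It does not settle the corresponding decision problem for two Bernoulli arms, or the problem of deciding whether the myopic strategy is optimal for all priors on a given finite support.
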